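\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hop}{\operatorname{hop}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Consistency Thresholds for Hill-Climbing Clustering of Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Thresholds for Hill-Climbing on Graphs}
\institute{}
\maketitle

\begin{abstract}
We determine how sparse a random geometric graph can be if the basins of attraction of its sampling density are to be recovered from the adjacency matrix. For $n$ points in $\R^d$ and radius $\eps\to0$, Arias-Castro, Coda and Qiao gave two sufficient conditions for Graph Max Shift, which climbs to the neighbor of largest degree, and left their optimality open. We prove that the method is weakly consistent with no lower bound on the radius, that its paths end near the modes if and only if $n\eps^{d+2}/\log n\to\infty$, and that it is consistent for all smooth Morse densities if and only if $n\eps^{d+4}\to\infty$. An almost linear time variant that climbs between hash buckets is consistent as soon as $n\eps^d\to\infty$, which no method can improve. At bounded average degree it still clusters the giant components correctly.

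\keywords{Modal Clustering \and Random Geometric Graphs \and Graph Max Shift \and Continuum Percolation}
\end{abstract}

\section{Introduction}

Hill-climbing methods cluster a sample by sending each point uphill on an estimate of the density. Their population target, due to Fukunaga and Hostetler~\cite{FH}, is the partition of space into the basins of attraction of the modes. Mean Shift and several of its variants estimate this partition consistently when the coordinates are observed~\cite{AMP,AQ}. In network data, however, one may see only which pairs of points are close.

Koontz et al.~\cite{KNF} proposed hill-climbing on a neighborhood graph. Arias-Castro, Coda and Qiao~\cite{ACQ} asked whether the adjacency matrix alone suffices when the graph joins points at distance at most $\eps$. They introduced Graph Max Shift, which repeatedly moves to the neighbor of largest degree. Their main theorem gives weak consistency, meaning that different basins are not mixed, if $n\eps^{d+2}\gg\log n$. It gives consistency, after merging terminal nodes within a fixed number of hops, if $n\eps^{\max\{d+4,2d\}}\gg\log n$. They left open whether either exponent is optimal. The second condition forces the average degree above $\sqrt n$ in every dimension.

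Mammen et al.~\cite{MMF} and Konakov and Mammen~\cite{KM} studied the spurious modes of smooth kernel estimates, which appear at bandwidths of order $n^{-1/(d+4)}$. This does not decide the question, since spurious modes matter only if they capture a positive fraction of the paths and survive the merging. Arias-Castro et al.~\cite{ACPV} analyzed hop distance as an estimate of latent distance when the sample is dense at scale $\eps$. Yao et al.~\cite{YCG} described hop distances in homogeneous graphs of bounded average degree.

We settle both questions of~\cite{ACQ} by finding necessary and sufficient conditions, and we also find the threshold for arbitrary methods. The first three rows below concern Graph Max Shift.
\begin{center}
\begin{tabular}{l|l|l}
Property & Exact condition, given $\eps\to0$ & Result\\ \hline
Weak consistency & none & Theorem~\ref{thm:weak}\\
Paths end near their modes & $n\eps^{d+2}/\log n\to\infty$ & Theorem~\ref{thm:modes}\\
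Consistency for all densities & $n\eps^{d+4}\to\infty$ & Corollary~\ref{cor:gms}\\
Consistency of some method & $n\eps^{d}\to\infty$ & Corollary~\ref{cor:all}
\end{tabular}
\end{center}
The third row holds with or without merging, and the last assumes at least two modes. The main tool for the first three is a bound on the number of steps that a path can take where the slope is comparable to the noise (Lemma~\ref{lem:trap}). For the last row we give an algorithm that also works at bounded average degree, everywhere above the percolation threshold (Theorem~\ref{thm:hash}). Hop distance is then distorted, but by a locally isotropic factor, and such a distortion does not change the gradient lines.

\section{Preliminaries}

The points $X_1,\dots,X_n$ are i.i.d.\ with law $F$ and density $f$ on $\R^d$, where $d\ge2$. We write $B(x,r)$ for a closed ball and $\omega$ for the volume of the unit ball. The positive constants $c,C$ may change from line to line and never depend on $n$. An event holds \emph{whp} if its probability tends to one. All asymptotic statements also hold along subsequences of sample sizes, with the same proofs.

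\subsection{Modal Clustering}

\begin{assumption}[Morse Density]\label{as:f}
The density $f$ and its derivatives up to order two are bounded and uniformly continuous. Its Hessian is nonsingular at every critical point in $\{f>0\}$.
\end{assumption}

We make this assumption throughout. It implies that $\{f\ge a\}$ is compact for $a>0$. The \emph{basin} $\cA(\mu)$ of a mode $\mu$ is the set of points from which the flow $\dot x=\nabla f(x)$ converges to $\mu$. Basins are open and cover $F$-almost every point~\cite[Lemma 2.2]{AQ}. We write $\mu(x)$ for the mode attracting $x$ and put $e=\nabla f/|\nabla f|$. We need the following form of the stability of Euler's scheme; compare~\cite[Theorem 3.1]{AQ}.

\begin{proposition}[Euler Scheme]\label{prop:euler}
Let $Q\subset\cA(\mu)$ be compact, $r>0$ and $a<\min_Qf$. There are $\eta>0$ and a compact set $K\subset(\cA(\mu)\setminus\{\mu\})\cap\{f\ge a\}$ containing $Q\setminus B(\mu,r)$ with the following property. Suppose that $x_0\in Q$, that $x_0,\dots,x_{m-1}\in K\setminus B(\mu,r)$, and that for some $h_i\in[0,\eta]$,
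\[
\sum_{i<l}|x_{i+1}-x_i-h_ie(x_i)|\le\eta\Bigl(1+\sum_{i<l}h_i\Bigr)\qquad\text{for all }l\le m.
\]
Then $x_m\in K$.
\end{proposition}
\begin{proof}
Stop the unit speed gradient lines from $Q\setminus B(\mu,r)$ when they reach $B(\mu,r/2)$. They have bounded length and lie in a compact subset of $(\cA(\mu)\setminus\{\mu\})\cap\{f>a\}$. Let $K$ be a small closed neighborhood of this subset, so that $e$ is Lipschitz on $K$. Let $\zeta$ be the line from $x_0$ and put $s_l=\sum_{i<l}h_i$. While $s_l$ is at most the length of $\zeta$, the discrete Gronwall inequality gives $|x_l-\zeta(s_l)|\le C\eta$, so $x_l\in K$ for small $\eta$. If also $x_l\notin B(\mu,r)$, the remaining length is at least $r/2-C\eta\ge h_l$, and the induction continues. \qed
\end{proof}

\subsection{Random Geometric Graphs}

Let $\eps=\eps_n\to0$. The graph $G$ joins $X_i$ and $X_j$ if $|X_i-X_j|\le\eps$, and each vertex is its own neighbor. Its graph distance is denoted by $\hop$. If $N(B)$ is the number of sample points in $B$, the degree of a vertex $x$ is $q(x)=N(B(x,\eps))$. We put $D=n\eps^d$. A clustering method sees the adjacency matrix but not the positions.

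\begin{definition}[Consistency~\cite{ACQ}]
A pair of vertices is \emph{misgrouped} if it shares a cluster but not a basin, or a basin but not a cluster. A method is \emph{consistent} if the fraction of misgrouped pairs tends to zero in probability, or equivalently in expectation. It is \emph{weakly consistent} if this holds for pairs of the first kind.
\end{definition}

The remaining facts are used only in Section~\ref{sec:sparse}. Let $P_\lambda$ be a Poisson process of intensity $\lambda$ on $\R^d$, with points at distance at most $1$ joined.

\begin{proposition}[Continuum Percolation~\cite{MR,Pen,YCG}]\label{prop:perc}
There is $\lambda_c\in(0,\infty)$ such that, almost surely, all components are finite if $\lambda<\lambda_c$, and exactly one component $\cC_\lambda$ is infinite if $\lambda>\lambda_c$. The function $\theta(\lambda)=\Prob(\dist(0,\cC_\lambda)\le1)$ is positive and continuous on $(\lambda_c,\infty)$, and $\cC_\lambda$ has intensity $\lambda\theta(\lambda)$. For $\lambda>\lambda_c$ there is $\rho(\lambda)\ge1$ such that, for each $\eta>0$, the probability that two added points $0,x$ lie in the infinite component at graph distance outside $(1\pm\eta)\rho(\lambda)|x|$ decays exponentially in $|x|$.
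\end{proposition}

It follows that, as $R\to\infty$,
\begin{equation}\label{eq:shape}
\sup_{x,y\in\cC_\lambda\cap B(0,R)}\bigl|\hop(x,y)-\rho(\lambda)|x-y|\bigr|=o_P(R).
\end{equation}
Indeed, a first moment bound handles all pairs in $B(0,2R)$ at distance at least $\sqrt R$. A closer pair can be routed through a point of $\cC_\lambda$ at distance between $2\sqrt R$ and $2\sqrt R+1$ from $x$.

Under the monotone coupling $\cC_\lambda$ grows with $\lambda$, so $\theta$ is nondecreasing and $\rho$ is nonincreasing. Both tend to $1$ as $\lambda\to\infty$. To see this, take the balls of small radius $\eta$ centered at $((1-5\eta)i,3\eta l,0,\dots,0)$ for integers $i,l$. Points in the balls $(i,l)$ and $(i+1,l\pm1)$ are adjacent. As $\lambda\to\infty$, the probability of an infinite oriented path of occupied balls from $(0,0)$ tends to one~\cite{Dur}, and such a path forces $\rho(\lambda)\le1/(1-5\eta)$. We set $\theta(\infty)=\rho(\infty)=1$, and $\theta=0$ on $[0,\lambda_c]$.

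\section{Algorithms}

We first recall Graph Max Shift~\cite{ACQ}. Rank the vertices by degree and break ties by independent uniform marks. Up to relabeling, this is the same as breaking ties by index. Let $S(x)$ be the neighbor of $x$ of highest rank. The \emph{path} of $x$ is the sequence of distinct vertices $x,S(x),S(S(x)),\dots$. It ends at a \emph{terminal node} $T(x)$, which is a fixed point of $S$. Vertices with the same terminal node form a cluster. Clusters whose terminal nodes are within $\tau$ hops are then merged, transitively. The integer $\tau\ge1$ is fixed. Distinct terminal nodes are never adjacent, so $\tau=1$ means no merging.

Algorithm~\ref{alg:hash} is our variant for sparse graphs. It hashes each vertex to its nearest random landmark and climbs between the buckets. Landmarks are a standard device in manifold learning~\cite{dST}, and hashing has been combined with hill-climbing when coordinates are available~\cite{JJ,Has}. Given an integer $L$, call a vertex \emph{deep} if some vertex lies exactly $L$ hops from it.

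\begin{algorithm}
\caption{Hashed Max Shift}\label{alg:hash}
\textbf{Input:} Graph $G$ with edge set $E$, integers $k\le n$ and $L$\\
\textbf{Output:} A partition of the vertices
\begin{algorithmic}[1]
\State Choose $k$ vertices uniformly at random and run a breadth-first search from each
\State Keep the deep ones as \emph{landmarks}
\For{each landmark $z$}
  \State $s(z)\gets$ the number of vertices within $L$ hops of $z$
  \State $\cN(z)\gets$ the $\lceil\sqrt k\rceil$ landmarks nearest to $z$ in hop distance, including $z$ (all landmarks of its component if there are fewer)
\EndFor
\State Link each landmark $z$ to the member of $\cN(z)$ with the largest $s$, with ties broken by index; a landmark linked to itself is a \emph{root}
\State Put each vertex in the bucket of a nearest landmark of its component
\State \textbf{Return} for each root the union of the buckets whose landmarks lead to it, and the remaining vertices as singletons
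\end{algorithmic}
\end{algorithm}

\begin{theorem}[Running Time]\label{thm:time}
Algorithm~\ref{alg:hash} runs in time $O(k(n+|E|))$.
\end{theorem}
\begin{proof}
The searches take this time and give all distances from the landmarks. The scores and buckets then take time $O(kn)$. The lists and links take time $O(k^2)$ by linear time selection. Links increase a strict order, so they lead to roots, and following them takes time $O(k^2)$. \qed
\end{proof}

\section{Theoretical Analysis}

Across one edge, the expected degree changes by about $D\eps|\nabla f|$, while its fluctuations have size $\sqrt D$. The two balance at the slope
\[
\sigma=\frac1{\eps\sqrt D}=(n\eps^{d+2})^{-1/2}.
\]
Note that $n\eps^{d+4}=(\eps/\sigma)^2$. We show that paths follow the gradient where $|\nabla f|\gg\sigma$ and soon stop where $|\nabla f|=O(\sigma)$.

\subsection{Degree Fluctuations and Traps}

Tile $\R^d$ by cubes of side $\eps$, called \emph{cells}. Two cells are adjacent if their distance is at most $\tau\eps$. For a cell $b$, let $b^+$ be its closed $10\eps$-neighborhood, and put
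\[
\xi_b=1+D^{-1/2}\sup\{|N(B)-nF(B)|: B\subset b^+\text{ a ball}\}.
\]
Write $\xi(x)=\xi_b$ for $x\in b$. A uniform bound on $\xi$ would lose a logarithm, so we bound its sums over connected sets, as in the theory of greedy lattice animals~\cite{CGGK}.

\begin{lemma}[Noise]\label{lem:noise}
Let $D\ge1$. The following hold for any bounded density, with constants depending only on $d$, $\tau$ and an upper bound for the density.
\begin{enumerate}
\item[(a)] For every finite set $\Gamma$ of cells and $1\le\beta\le\sqrt D$,
\[
\E\exp\Bigl(\beta\sum_{b\in\Gamma}\xi_b\Bigr)\le\exp(C\beta^2|\Gamma|).
\]
\item[(b)] Let $\cB$ be a finite set of cells and $u>0$. With probability at least $1-|\cB|e^{-u}$, every finite connected $\Gamma$ that meets $\cB$ satisfies $\sum_{b\in\Gamma}\xi_b\le C|\Gamma|+u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The exponential in (a) is an even convex function of the signed measure $N-nF$. By symmetrization we may replace this measure by $2\sum_{i\le n}\pm\delta_{X_i}$ with independent signs. By Jensen's inequality the resulting expectation is nondecreasing in the number of points. At the cost of a factor $2$, that number may therefore be taken Poisson with mean $n$, which makes disjoint regions independent.

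Split $\Gamma$ into $C_0=C_0(d)$ classes, in each of which the sets $b^+$ are disjoint. By H\"older's inequality it suffices to treat one cell with exponent $\beta'=2C_0\beta/\sqrt D\le2C_0$. Condition on the $Z$ points in $b^+$, and let $W$ be the supremum over balls of the absolute signed sum. Balls form a VC class, so $W$ has conditional mean at most $C\sqrt Z$. By the bounded differences inequality, $e^{\beta'W}$ has conditional mean at most $\exp(C+C\beta'^2Z)$; see~\cite{BLM} for both facts. Since $Z$ is Poisson with mean at most $CD$ and $\beta'$ is bounded, $\E e^{\beta'W}\le\exp(C\beta^2)$. This proves (a).

At most $C^m$ connected sets of $m$ cells contain a given cell. Part (b) follows from (a) with $\beta=1$, Markov's inequality and a union bound. \qed
\end{proof}

On a path $x_0,x_1,\dots$ we have $|x_j-x_i|>\eps$ for $j\ge i+2$, because $x_j$ outranks the best neighbor of $x_i$. Hence a ball of radius $O(\eps)$ contains $O(1)$ vertices of the path. On the event in (b), any $m$ consecutive path vertices starting in a cell of $\cB$ therefore satisfy
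\begin{equation}\label{eq:sum}
\sum_i\xi(x_i)\le C(m+u).
\end{equation}
Unless stated otherwise, $\cB$ consists of the cells meeting a fixed compact set and $u=(d+1)\log(1/\eps)$, so that \eqref{eq:sum} holds whp.

The definition of $\xi$ also controls holes. Fix $a>0$. For large $n$, if $f(x)\ge a$, then
\begin{equation}\label{eq:hole}
\text{each ball of radius }C\eps\bigl(\xi(x)/\sqrt D\bigr)^{1/d}\text{ inside }B(x,10\eps)\text{ contains a vertex,}
\end{equation}
since the expected count of such a ball exceeds $\xi(x)\sqrt D$.

\begin{lemma}[One Step]\label{lem:step}
Fix $a>0$. For large $n$, every vertex $x$ with $f(x)\ge a$ and $\nabla f(x)\ne0$ satisfies
\[
|S(x)-x-\eps e(x)|\le C\eps\left(\frac{\xi(x)(\sigma+\eps)}{|\nabla f(x)|}\right)^{1/(2d)}.
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be the ratio in parentheses. The left side is at most $2\eps$, so we may assume that $\gamma$ is small. We have $\eps^2+\xi(x)/\sqrt D\le\gamma\eps|\nabla f(x)|$. Thus, for $y\in B(x,\eps)$,
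\[
q(y)/(\omega D)=f(x)+\langle\nabla f(x),y-x\rangle+O(\gamma\eps|\nabla f(x)|).
\]
Also $\xi(x)/\sqrt D\le C\gamma$. By \eqref{eq:hole}, some neighbor $y$ has $\langle y-x,e(x)\rangle\ge\eps(1-C\gamma^{1/d})$. Since $q(S(x))\ge q(y)$, the same holds for $S(x)$ with a larger $C$. Finally,
\[
|S(x)-x-\eps e(x)|^2\le2\eps^2-2\eps\langle S(x)-x,e(x)\rangle\le C\eps^2\gamma^{1/d}.
\]
\qed
\end{proof}

The next proof is a local modification argument of the kind used in percolation theory. Each visit to a flat region offers a place where a few extra points would stop the path, and a path can stop in only one place.

\begin{lemma}[Traps]\label{lem:trap}
Fix $a>0$. There is $C$ such that the following holds for large $n$, whenever $\eps\le\sigma$ and $1\le A\le\sqrt D/C$. Call a vertex $x$ \emph{flat} if
\[
f(x)\ge a,\qquad|\nabla f(x)|\le A\sigma,\qquad\xi(x)\le A.
\]
The expected number of flat vertices on the path of $X_1$ is at most $\exp(CA^2)$.
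\end{lemma}
\begin{proof}
\emph{Step 1: sites.} Let $\alpha=\alpha(d)>0$ be small. Call $z\in\alpha\eps\mathbb Z^d$ a \emph{site} if some flat vertex of the path lies in $B(z,\eps)$, and no vertex $y$ of the path has $\bigl||y-z|-2\eps\bigr|\le4\alpha\eps$.

Let $x$ be a flat vertex of the path. The ball $B(x,\eps)$ contains at least $c\alpha^{-d}$ lattice points. Only the $O(1)$ path vertices in $B(x,4\eps)$ can exclude them, and each excludes $O(\alpha^{1-d})$. For small $\alpha$, the ball therefore contains a site. A site is within $\eps$ of $O(1)$ path vertices, so it suffices to bound the expected number of sites.

\emph{Step 2: planting a trap.} Fix a lattice point $z$ within $\eps$ of $\{f\ge a\}$. Put $B_z=B(z,\alpha\eps)$ and $p=F(B_z)\ge c\eps^d$. Add $M=\lceil C_1A\sqrt D\rceil$ independent points, drawn from $F$ conditioned on $B_z$, with fresh marks. We claim that if $z$ was a site and $C_1$ is large, then the new path of $X_1$ ends in $B(z,2\eps)$.

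Let $x\in B(z,\eps)$ be a flat vertex of the old path. On $B(z,4\eps)\subset B(x,5\eps)$, the old function $q$ oscillates by at most
\[
2A\sqrt D+CD\eps(A\sigma+\eps)\le CA\sqrt D<M.
\]
The new points raise $q$ by $M$ on $B(z,(1-\alpha)\eps)$ and leave it unchanged outside $B(z,(1+\alpha)\eps)$. A vertex farther than $(2+\alpha)\eps$ from $z$ thus keeps its successor. So the new path reaches the first vertex $y$ of the old path in $B(z,(2+\alpha)\eps)$.

Since $z$ was a site, $|y-z|<(2-4\alpha)\eps$. Hence $B(y,\eps)\cap B(z,(1-\alpha)\eps)$ contains a ball of radius $\alpha\eps$. This ball contains an old vertex, by \eqref{eq:hole} and $A\le\sqrt D/C$. The new successor of $y$ therefore has degree larger than every old value of $q$ on $B(z,4\eps)$. Degrees never decrease along a path and steps have length at most $\eps$. So this successor and all later vertices lie in $B(z,(1+\alpha)\eps)$, which proves the claim.

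\emph{Step 3: counting.} Put the $n-1+M$ points other than $X_1$ in random order, and let $Z$ be the number of them in $B_z$. With respect to i.i.d.\ sampling from $F$, their law has density
\[
\binom ZM\Big/\left(\binom{n-1+M}{M}p^M\right)\le\left(\frac Z{np}\right)^M.
\]
If $z$ was a site, then $Z\le np+A\sqrt D+M$. Wherever this inequality holds, the density is at most $\exp\bigl(M(A\sqrt D+M)/(np)\bigr)\le\exp(CA^2)$. Write $\Prob_{n+M}$ for the model with $n+M$ i.i.d.\ points and the same radius. By Step~2,
\[
\Prob(z\text{ is a site})\le\exp(CA^2)\,\Prob_{n+M}\bigl(T(X_1)\in B(z,2\eps)\bigr).
\]
The number $M$ does not depend on $z$, and each point lies in $O(1)$ of the balls $B(z,2\eps)$. Summing over $z$ proves the lemma. \qed
\end{proof}

\subsection{Mode Estimation}

We now locate the terminal nodes. Every sequence of radii has a subsequence on which one of the following two cases applies.

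\begin{lemma}[Endpoints]\label{lem:end}
\begin{enumerate}
\item[(a)] If $\sigma$ is bounded away from zero, then $|T(X_1)-X_1|\to0$ in probability.
\item[(b)] Suppose $\sigma\to0$. For each compact $Q\subset\cA(\mu)$ and $r>0$ there is a compact $K\subset\cA(\mu)\setminus\{\mu\}$ such that, whp, $T(x)\in K\cup B(\mu,r)$ for all vertices $x\in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose first that $D\le\log n$. Whp all degrees are $O(\log n)$. The expected number of walks in $G$ with $m$ edges and strictly increasing marks is at most $n(C\log n)^m/(m+1)!$. This tends to zero if $m$ is a large multiple of $\log n$. Along a path of the algorithm, the degree is nondecreasing, and the marks increase while the degree is constant. So whp every path has $O(\log^2n)$ steps, each of length at most $(\log n/n)^{1/d}$.

Suppose next that $D>\log n$. Fix $a>0$ and $0<r\le a/\sup|\nabla f|$. If $f(X_1)\ge2a$ and $|T(X_1)-X_1|>r$, the path has at least $m=\lfloor r/\eps\rfloor$ vertices, and the first $m$ lie in $\{f\ge a\}$. Under \eqref{eq:sum}, at least half of them are flat for a suitable constant $A$. By Lemma~\ref{lem:trap} and Markov's inequality, this has probability $O(1/m)$. Since $a$ and $r$ can be arbitrarily small, (a) follows.

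(b) Here $D\to\infty$. Fix a compact set on which $f>0$ and $\nabla f\ne0$. By Lemma~\ref{lem:step} and \eqref{eq:sum}, whp every stretch $x_0,\dots,x_m$ of a path with $x_0,\dots,x_{m-1}$ in this set satisfies
\begin{equation}\label{eq:track}
\sum_{i<m}|x_{i+1}-x_i-\eps e(x_i)|\le C\eps(\sigma+\eps)^{1/(2d)}\Bigl(m+\log\frac1\eps\Bigr)=o(1)(1+m\eps).
\end{equation}
We may take $r$ so small that $f$ is strongly concave on $B(\mu,2r)$. Choose $r'<r/2$ such that the minimum of $f$ on $B(\mu,2r')$ exceeds its maximum on $\{r\le|x-\mu|\le2r\}$. Apply Proposition~\ref{prop:euler} with radius $r'$. By \eqref{eq:track} and induction, a path from $Q$ stays in $K$ until it stops or enters $B(\mu,r')$.

If it later leaves $B(\mu,r)$, a stretch of it crosses $\{r'\le|x-\mu|\le r\}$ outward from $B(\mu,2r')$. On that stretch, Taylor's formula and \eqref{eq:track} give
\[
f(x_m)-f(x_0)\ge cm\eps-o(1)(1+m\eps)\ge-o(1).
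\]
This contradicts the choice of $r'$. \qed
\end{proof}

\begin{theorem}[Weak Consistency]\label{thm:weak}
Graph Max Shift without merging is weakly consistent for every sequence $\eps\to0$.
\end{theorem}
\begin{proof}
Basins are open, and finitely many compact subsets of basins carry arbitrarily much of the mass of $F$. In both cases of Lemma~\ref{lem:end}, it follows that $T(X_1)$ lies whp in the basin of $X_1$. If $X_1$ and $X_2$ lie in different basins and $T(X_1)=T(X_2)$, this fails for one of them. \qed
\end{proof}

The first condition of~\cite{ACQ} is thus not needed for weak consistency. It is, however, the exact condition for reaching the modes, including its logarithm. The sufficiency below is essentially due to~\cite{ACQ}; the necessity is new.

\begin{theorem}[Reaching the Modes]\label{thm:modes}
We have $|T(X_1)-\mu(X_1)|\to0$ in probability if and only if $n\eps^{d+2}/\log n\to\infty$.
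\end{theorem}
\begin{proof}
Suppose $\sigma^2\log n\to0$, and let $K$ be as in Lemma~\ref{lem:end}(b). Then $D\gg\log n$. Lemma~\ref{lem:noise}(a) with $\beta=\sqrt{\log n}$ and a union bound over $O(n)$ cells give $\xi\le C\sqrt{\log n}$ on $K$ whp. By Lemma~\ref{lem:step}, $K$ then contains no terminal node. Since $Q$ and $r$ are arbitrary, the convergence follows.

Conversely, suppose $\sigma^{-2}\le C_2\log n$ along a subsequence. If $\sigma$ is bounded away from zero, Lemma~\ref{lem:end}(a) rules out convergence. So assume $\sigma\to0$. For large $n$ we have $\eps\le(C_2\log n/n)^{1/(d+2)}\le\sigma$.

Fix a mode $\mu$ and a small $r>0$. If $X_1\notin B(\mu,2r)$ and $T(X_1)\in B(\mu,r)$, then the last $\lfloor r/(2\eps)\rfloor$ vertices of the path lie in $B(\mu,2r)$. Under \eqref{eq:sum}, at least half of them are flat with $a=f(\mu)/2$ and $A=Cr/\sigma$. Here $A\to\infty$ and $A/\sqrt D=Cr\eps\to0$. By Lemma~\ref{lem:trap}, the probability of this is at most
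\[
C(\eps/r)\,n^{CC_2r^2},
\]
where $C$ does not depend on $r$. For small $r$ the bound tends to zero, whereas $\Prob(X_1\in\cA(\mu)\setminus B(\mu,2r))$ is a positive constant. \qed
\end{proof}

\subsection{Assignment of Vertices to Clusters}

Consistency also requires that a basin is not split among several clusters.

\begin{theorem}[Consistency]\label{thm:gms}
Fix $\tau\ge1$.
\begin{enumerate}
\item[(a)] If $n\eps^{d+4}\to\infty$, Graph Max Shift is consistent.
\item[(b)] Suppose $f$ is $C^3$ near at least one mode. There is $c_*=c_*(f,\tau)>0$ such that Graph Max Shift is not consistent if $\liminf n\eps^{d+4}<c_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $\sigma=o(\eps)$, and Theorem~\ref{thm:modes} applies. It suffices to show that, for each mode, some fixed ball around it contains whp at most one terminal node. That node then collects almost all of the basin and is merged with no other.

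Place the mode at $0$ and choose $r$ such that $f$ is positive and strongly concave on $B(0,2r)$. By Lemma~\ref{lem:noise}(a),
\[
\Prob\bigl(\xi_b>u+\dist(0,b)/\eps\bigr)\le C\exp\bigl(-u-\dist(0,b)/\eps\bigr).
\]
Summing over the cells gives $\sup_x\xi(x)/(1+|x|/\eps)=O_P(1)$. Thus, uniformly over $\eps/2\le|x|\le r$,
\[
\xi(x)/\sqrt D=\xi(x)\eps\sigma=O_P(\sigma|x|)=o_P(\eps|x|).
\]
Put $f_\eps(x)=F(B(x,\eps))/(\omega\eps^d)$. The symmetry of the ball and the uniform continuity of the Hessian give $\sup|\nabla f_\eps-\nabla f|=o(\eps)$.

Let $x$ be a vertex with $\eps/2\le|x|\le r$, and put $x'=x-\eps x/(4|x|)$. Strong concavity gives $f_\eps(x')-f_\eps(x)\ge c\eps|x|$. By \eqref{eq:hole} there is a vertex $y$ within $o_P(\eps)$ of $x'$, and $|\nabla f_\eps|\le C|x|$ between $x'$ and $y$. Hence, uniformly in $x$,
\[
(q(y)-q(x))/(\omega D)\ge c\eps|x|-o_P(\eps|x|).
\]
So whp all terminal nodes in $B(0,r)$ lie in $B(0,\eps/2)$. Any two of them would be adjacent, so there is at most one.

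\medskip
(b) It suffices to show that the expected fraction of misgrouped pairs cannot tend to zero along a sequence with $n\eps^{d+4}\to0$. Indeed, if no $c_*$ existed, we could choose for each $j$ a pair $(n,\eps)$, with $n$ increasing in $j$, for which both this fraction and $n\eps^{d+4}$ are below $1/j$. So assume $\eps=o(\sigma)$. After passing to a subsequence, one of three cases holds. In each we bound from below the probability that $X_1,X_2$ share a basin but not a cluster.

\emph{Case 1: $D$ is bounded.} Given nonadjacent $X_1,X_2$, the vertex $X_1$ is isolated with probability at least $(1-C\eps^d)^n\ge c$. It then forms its own cluster.

\emph{Case 2: $D\to\infty$ and $\sigma$ is bounded away from zero.} By Lemma~\ref{lem:end}(a), whp $T(X_1)\ne T(X_2)$. Fix a small $a>0$ and condition on $X_2$ and on $X_1=x$, where $f(x)\ge a$. It suffices to show that $T(x)$ is merged with no other terminal node with probability at least $c$.

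Let $\psi$ be bounded and compactly supported, with $\int\psi=0$ and $\psi(y)=-|y|^2$ for $|y|\le\tau+3$. For a constant $A$ put
\[
g(y)=f(y)+AD^{-1/2}\psi\bigl((y-x)/\eps\bigr).
\]
For large $n$, this is a density bounded by $1+\sup f$, and $g\ge a/2$ near $x$. Draw $X_3,\dots,X_n$ from $g$. Apply Lemma~\ref{lem:noise} to these points, noting that $X_1,X_2$ change counts by at most $2$ and that $D\eps=\sqrt D/\sigma\le C\sqrt D$. With probability at least $1/2$,
\[
\Bigl|q(y)-q(x)+\omega A\sqrt D\,|y-x|^2/\eps^2\Bigr|\le C\sqrt D\qquad\text{on }B(x,(\tau+2)\eps),
\]
and every ball of radius $\eps/20$ in this region contains a vertex. Here $C$ does not depend on $A$.

Take $A$ large. Each vertex $y$ with $\eps/2<|y-x|\le(\tau+1)\eps$ then has smaller degree than $x$. It also has a neighbor that is closer to $x$ by $\eps/5$, and this neighbor has larger degree. So the path of $x$ stays in $B(x,\eps/2)$, and $T(x)$ is the only terminal node in $B(x,(\tau+1)\eps)$. In particular it is not merged.

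The likelihood ratio of the $g$-sample to the $f$-sample has second moment
\[
\Bigl(1+\int(g-f)^2/f\Bigr)^{n-2}\le\exp(CA^2).
\]
By the Cauchy--Schwarz inequality, $T(x)$ is unmerged with probability at least $\exp(-CA^2)/4$ under $f$.

\emph{Case 3: $\sigma\to0$.} We show that paths approaching a mode from opposite sides stop before they meet. Place the $C^3$ mode at $0$. Let $H=-\nabla^2f(0)$, let $v$ be a unit eigenvector for its least eigenvalue $\lambda_1$, and put $w(x)=\langle x,v\rangle/|x|$. Near $0$,
\[
c|x|\le|\nabla f(x)|\le C|x|,\qquad\langle e(x),x\rangle\le-c|x|,\qquad e(x)=-\frac{Hx}{|Hx|}+O(|x|).
\]
Also $|\nabla w|\le1/|x|$ and $\|\nabla^2w\|\le C/|x|^2$. Where $w\ge0$,
\[
\langle\nabla w(x),-Hx\rangle=w(x)\bigl(\langle x,Hx\rangle/|x|^2-\lambda_1\bigr)\ge0,
\]
and hence $\langle\nabla w,e\rangle\ge-C$.

Fix a small $r_0$ and a large $\Lambda$; the constants $c,C$ below depend on neither. Put $r_j=2^{-j}r_0$, and let $J$ be the last index with $r_J\ge\Lambda\sigma$. Put $\kappa_j=(\sigma/r_j)^{1/(2d)}$, so that $\sum_{j\le J}\kappa_j\le C\Lambda^{-1/(2d)}$. For each $j\le J$, apply Lemma~\ref{lem:noise}(b) to the cells meeting $B(0,4r_j)$, with $u=r_j/\eps$. The total failure probability is at most $\sum_{j\le J}C(r_j/\eps)^de^{-r_j/\eps}$, which tends to zero. We work on the event that all these bounds hold.

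Let $x$ be a vertex with $r_j/4\le|x|\le4r_j$. Lemma~\ref{lem:step}, Taylor's formula and $\eps/r_j\le\kappa_j$ give
\begin{align}
|S(x)|&\le|x|-c\eps+C\eps\kappa_j\xi(x),\label{eq:rad}\\
w(S(x))&\ge w(x)-C\eps-C(\eps/r_j)\kappa_j\xi(x)\quad\text{if }w(x)\ge0.\label{eq:ang}
\end{align}
Suppose $X_1\in U=\{r_0/2<|x|\le r_0,\ w(x)\ge3/4\}$. Let stage $j$ of its path run from the first vertex in $B(0,r_j)$ to the first vertex in $B(0,r_{j+1})$. By \eqref{eq:sum}, \eqref{eq:rad} and induction, the norm after $m$ steps of stage $j\le J$ is at most
\[
r_j-cm\eps+C\kappa_j(m\eps+r_j)\le2r_j-cm\eps/2.
\]
So the stage stays in $B(0,2r_j)$ and has at most $Cr_j/\eps$ steps. By \eqref{eq:sum} and \eqref{eq:ang}, it lowers $w$ by at most $C(r_j+\kappa_j)$ as long as $w\ge0$. For small $r_0$ and large $\Lambda$, we get $w\ge1/2$ throughout stages $0,\dots,J$.

If stage $J$ is completed, it has at least $r_J/(4\eps)\to\infty$ vertices. By \eqref{eq:sum}, at least half of them are flat with the constant $A=C\Lambda$. By Lemma~\ref{lem:trap}, this has probability tending to zero. Thus, outside an event of vanishing probability, $X_1\in U$ implies that $T_1=T(X_1)$ satisfies
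\[
w(T_1)\ge1/2,\qquad r_j/2<|T_1|\le2r_j\quad\text{for some }j\le J.
\]
Likewise, $X_2\in-U$ implies $w(T(X_2))\le-1/2$. Together these give $|T_1-T(X_2)|>r_j/4$.

If the two clusters are merged, a chain of terminal nodes with gaps at most $\tau\eps$ leads from $T_1$ out of $B(T_1,r_j/4)$. Before leaving, it occupies a connected set $\Gamma$ of at least $cr_j/\eps$ cells. By \eqref{eq:rad} with $S(x)=x$, each of them has $\xi_b\ge c/\kappa_j$. Hence
\[
c|\Gamma|/\kappa_j\le C|\Gamma|+r_j/\eps\le C|\Gamma|,
\]
which is false for large $\Lambda$. Both $U$ and $-U$ lie in $\cA(0)$. So the pair is misgrouped with probability at least $F(U)F(-U)-o(1)$. \qed
\end{proof}

\begin{corollary}[Threshold for Graph Max Shift]\label{cor:gms}
For each fixed $\tau\ge1$, Graph Max Shift is consistent for all densities satisfying Assumption~\ref{as:f} if and only if $n\eps^{d+4}\to\infty$.
\end{corollary}
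\begin{proof}
Sufficiency is Theorem~\ref{thm:gms}(a). For necessity, let $f$ be proportional to $(1-|x|^2)_+^4$. The model with density $R^{-d}f(\cdot/R)$ and radius $\eps$ is a dilation of the model with density $f$ and radius $\eps/R$. If $\liminf n\eps^{d+4}<\infty$, Theorem~\ref{thm:gms}(b) applies to the latter for large $R$. \qed
\end{proof}

\subsection{Sparse Graphs}\label{sec:sparse}

We now analyze Algorithm~\ref{alg:hash}. Assume that
\begin{equation}\label{eq:regime}
D\to t\in(0,\infty],\qquad L\to\infty,\qquad L\eps\to0.
\end{equation}
Let $\Omega=\{x:f(x)>0,\ tf(x)>\lambda_c\}$ be the supercritical region. Put $\Psi(y)=y\,\theta(ty)/\rho(ty)^d$. This function is strictly increasing where $ty>\lambda_c$. The score $s(x)$ is defined for every vertex as in the algorithm.

\begin{lemma}[Typical Vertices]\label{lem:typ}
Fix $k$ and condition on $X_1=x_1,\dots,X_k=x_k$. For almost every choice of these points, the following hold as $n\to\infty$.
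\begin{enumerate}
\item[(a)] The events that $x_i$ is deep are asymptotically independent, with limiting probabilities $\theta(tf(x_i))$.
\item[(b)] If $x_i\in\Omega$ is deep, then $s(x_i)/(\omega DL^d)=\Psi(f(x_i))+o_P(1)$.
\item[(c)] Suppose $y_->0$, $ty_->\lambda_c$, and $y_-<f<y_+$ on $B(x_i,2\rho(ty_-)|x_i-x_l|)$. If $x_i$ and $x_l$ are deep, then
\[
\rho(ty_+)|x_i-x_l|-o_P(1)\le\eps\hop(x_i,x_l)\le\rho(ty_-)|x_i-x_l|+o_P(1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Dilate space by $1/\eps$, keeping the names of the points. Take a unit rate Poisson process on $\R^d\times(0,\infty)$, and let $P_\lambda$ be the projection of its points of height at most $\lambda$. Order its points $(y,u)$ by $u/f(\eps y)$. The first $n-k$ of them project to an i.i.d.\ sample from the dilated density, which we use as the remaining vertices. They are the points of height at most $(1+o_P(1))Df(\eps y)$. So on the dilation of any fixed compact set where $\lambda<tf$, the sample contains $P_\lambda$ whp. Where $tf<\lambda$, it is contained in $P_\lambda$ whp, apart from the $x_i$.

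\emph{The case $t<\infty$.} Positive level sets of $f$ are null, and $\rho$ is monotone. We may therefore assume that each $\lambda_i=tf(x_i)$ differs from $\lambda_c$ and is not a discontinuity of $\rho$. For small $\eta>0$, the sample near $x_i$ lies between $P_{\lambda_i-\eta}$ and $P_{\lambda_i+\eta}$.

If $x_i$ is adjacent to $\cC_{\lambda_i-\eta}$, it is deep. If it is deep, its component in $P_{\lambda_i+\eta}\cup\{x_i\}$ has more than $L$ points. The probabilities of these two bounding events tend to $\theta(\lambda_i-\eta)$ and $\theta(\lambda_i+\eta)$. By continuity of $\theta$, being deep agrees with being adjacent to $\cC_{\lambda_i-\eta}$, up to a probability that vanishes as $n\to\infty$ and then $\eta\to0$. The latter events can be approximated by events in balls of fixed radius about the $x_i$, and these balls are eventually disjoint. This proves (a), and lets us assume that each deep $x_i$ is adjacent to $\cC_{\lambda_i-\eta}$.

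By \eqref{eq:shape}, the vertices within $L$ hops of such an $x_i$ include whp the points of $\cC_{\lambda_i-\eta}$ within distance $(1-\eta)L/\rho(\lambda_i-\eta)$. Conversely, apart from $x_i$ and the $O_P(1)$ points in finite components of $P_{\lambda_i+\eta}$ adjacent to it, they are whp points of $\cC_{\lambda_i+\eta}$ within distance $(1+\eta)L/\rho(\lambda_i+\eta)$. The ergodic theorem and $\eta\to0$ give (b).

For (c), take $\eta$ so small that $\cC_{\lambda_i-\eta}$ and $\cC_{\lambda_l-\eta}$ contain $\cC_{ty_-}$. Both $x_i$ and $x_l$ are then $O_P(1)$ hops from $\cC_{ty_-}$. By \eqref{eq:shape}, a route through $\cC_{ty_-}$ joins them with the number of edges claimed in the upper bound. It is too short to leave the ball in the statement, so it belongs to $G$. A shortest route in $G$ stays in that ball as well. Removing the conditioned points splits it into at most $k$ pieces in $P_{ty_+}$. Each piece lies either in $\cC_{ty_+}$, where \eqref{eq:shape} applies, or in a finite component adjacent to a conditioned point, which has size $O_P(1)$. The triangle inequality gives the lower bound.

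\emph{The case $t=\infty$.} Use $P_\lambda$ for the lower comparison, with $\lambda$ fixed and arbitrarily large. Since $\theta(\lambda)$ and $\rho(\lambda)$ tend to $1$, this gives (a) and the upper bound in (c). The lower bound in (c) holds because edges have length at most $1$ after dilation. The upper bound in (b) follows by counting the vertices in a ball of radius $L$.

For the lower bound in (b), let $W$ be the union of the unit balls about the points of $\cC_\lambda$ within distance $R=(1-\eta)L/\rho(\lambda)$ of $x_i$. Its volume is $|W|=(\theta(\lambda)+o_P(1))\omega R^d$. The points of height above $\lambda$ are independent of $W$, so $W$ contains $(1+o_P(1))Df(x_i)|W|$ vertices. If $x_i$ is adjacent to $\cC_\lambda$, they are whp all within $L$ hops of it. Now let $\eta\to0$ and $\lambda\to\infty$. \qed
\end{proof}

\begin{theorem}[Clustering Above the Percolation Threshold]\label{thm:hash}
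Assume \eqref{eq:regime}. Let $\mathrm{err}(n,k)$ be the expected number of pairs of deep vertices misgrouped by Algorithm~\ref{alg:hash}, divided by $\binom n2$. Then
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\mathrm{err}(n,k)=0.
\]
The expected fraction of deep vertices tends to $\int_\Omega f\,\theta(tf)$, which is $1$ if $t=\infty$. For each $c>0$, whp all vertices in components of size at least $cn$ are deep.
\end{theorem}
\begin{proof}
The second claim follows from Lemma~\ref{lem:typ}(a). For the third, the component of a vertex that is not deep lies in a ball of radius $L\eps\to0$, and such balls contain $o_P(n)$ vertices uniformly.

For the first claim, ``whp'' refers to the limit $n\to\infty$ followed by $k\to\infty$, and constants do not depend on $k$. We may assume that the algorithm chooses $X_1,\dots,X_k$. Fix a mode $\mu$, a compact $Q\subset\cA(\mu)\cap\Omega$, and a level $0<a<\min_Qf$ with $ta>\lambda_c$. Put
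\[
\ell=k^{-1/(2d)},\qquad\delta=k^{-3/(4d)},\qquad\text{so that}\quad\ell^2\le\delta=o(\ell).
\]

\emph{Step 1: the lists are nearly round.} By Lemma~\ref{lem:typ}(a), the landmarks arise in the limit from $k$ independent trials with sub-probability density $f\theta(tf)$. This is bounded above and below on a neighborhood of $\{f\ge a\}$. Chernoff's bound and a covering argument give the following whp for all balls centered near $\{f\ge a\}$. Those of radius $\delta$ contain a landmark, those of radius $c\ell$ contain fewer than $\sqrt k$, and those of radius $C\ell$ contain at least $\lceil\sqrt k\rceil$. By Lemma~\ref{lem:typ}(b), whp $s$ orders the landmarks exactly as $f$ does.

Let $z$ be a landmark with $f(z)\ge a$, and put $\Delta=\eps\max_{y\in\cN(z)}\hop(z,y)$. These counts and Lemma~\ref{lem:typ}(c) give $c\ell\le\Delta\le C\ell$. Apply that lemma to the landmarks within $C\ell$ of $z$, with $y_\pm=f(z)\pm C_3\ell$ and $C_3$ large. Put
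\[
h(z)=\frac{\Delta}{\rho(ty_+)},\qquad\gamma(z)=1-\frac{\rho(ty_+)}{\rho(ty_-)}.
\]
Then $c\ell\le h\le C\ell$, $1-\gamma\ge c$ and $0\le\gamma\le\rho(ty_-)-\rho(ty_+)$. Moreover, $\cN(z)$ lies in $B(z,h+\delta)$ and contains every landmark in $B(z,(1-\gamma)h-\delta)$.

\emph{Step 2: the links follow the gradient.} Choose radii $r'<r$ as in the proof of Lemma~\ref{lem:end}(b), with $f>a$ on $B(\mu,2r)$. Let $K$ be given by Proposition~\ref{prop:euler} for the radius $r'$. The successor $z'$ of a landmark $z\in K$ maximizes $f$ over $\cN(z)$. Step~1 and Taylor's formula give $\langle z'-z,e(z)\rangle\ge(1-\gamma)h-C\delta$. Since $|z'-z|\le h+\delta$,
\[
f(z')-f(z)\ge c\ell,\qquad|z'-z-he(z)|\le C\ell\sqrt{\gamma+\delta/\ell}.
\]
Thus $K$ contains no root, and a sequence of links in $K$ has at most $C/\ell$ steps. Along it the intervals $[y_-,y_+]$ have bounded overlap. Since $\rho$ is monotone and bounded on the relevant range, $\sum\gamma\le C$. By the Cauchy--Schwarz inequality,
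\[
\sum|z'-z-he(z)|\le C\sqrt{\ell+\delta/\ell}\longrightarrow0.
\]
By Proposition~\ref{prop:euler}, the links from any landmark in $Q$ enter $B(\mu,r')$. They then remain in $B(\mu,r)$, because they increase $f$ and have length $O(\ell)$.

\emph{Step 3: one root per mode.} Let $z\in B(\mu,r)$ be a landmark. There is a landmark in $B(z+2\delta e(z),\delta)$. It belongs to $\cN(z)$, and its density exceeds $f(z)$ by at least $c|z-\mu|\delta-C\delta^2$. So all roots in $B(\mu,r)$ lie in $B(\mu,C\delta)$. Any two of them would belong to each other's lists, so there is only one. It is the root of every landmark in $Q$.

\emph{Step 4: the buckets.} Apply Lemma~\ref{lem:typ} with the additional vertex $X_{k+1}$. If this vertex is deep and lies in $Q$, then whp some landmark is within $C\delta/\eps$ hops of it. The landmark of its bucket is then within distance $C\delta$. Steps 1--3, applied to a compact neighborhood of $Q$, show that it joins the cluster of the unique root near $\mu$. A vertex outside $\Omega$ is deep with vanishing probability, and finitely many sets $Q$ cover $\Omega$ up to arbitrarily small mass. Applying this to both vertices of a pair proves the claim. \qed
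\end{proof}

\begin{corollary}[Threshold for All Methods]\label{cor:all}
If $n\eps^d\to\infty$, $L\to\infty$ and $L\eps\to0$, then Algorithm~\ref{alg:hash} is consistent whenever $k=k_n\to\infty$ slowly enough. In particular, time $O((n+|E|)\log n)$ suffices. If $\liminf n\eps^d<\infty$ and $f$ has at least two modes, no method is consistent, even one that knows $f$ and $\eps$.
\end{corollary}
\begin{proof}
For the first claim, choose increasing integers $n_k$ such that $\mathrm{err}(n,k)$ exceeds its upper limit by at most $1/k$ for $n\ge n_k$. By Theorem~\ref{thm:hash}, any $k_n\to\infty$ with $n_{k_n}\le n$ gives consistency. Taking also $k_n\le\log n$, Theorem~\ref{thm:time} gives the running time.

For the converse, pass to a subsequence with $D$ bounded. Consider the event that $X_1,X_2,X_3$ are isolated, that $X_1,X_2$ lie in one given basin, and that $X_3$ lies in another. Its probability is at least some $c>0$. Exchanging the positions of $X_2$ and $X_3$ preserves the sampling law. On this event it also preserves the labeled graph, but it puts vertices $1$ and $2$ in different basins. Any method therefore misgroups this pair with probability at least $c$. The same holds for every pair. \qed
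\end{proof}

\section{Conclusion}

We have found the exact conditions on the radius under which Graph Max Shift avoids mixing basins, reaches the modes, and recovers the modal partition. The last requires an average degree much larger than $n^{4/(d+4)}$, and merging over a fixed number of hops does not change this. The graph itself contains enough information at any diverging degree, and Hashed Max Shift extracts it in almost linear time.

Several questions remain. Our analysis of Hashed Max Shift gives no rate, and the growth of $k_n$ that it permits depends on $f$ and on the sequences $\eps$ and $L$. A quantitative form of Lemma~\ref{lem:typ} could lead to an explicit choice of $k$ and to finite sample bounds. It would also be useful to know the corresponding thresholds when edges are noisy or the data lie on a manifold.

\end{document}
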